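\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{algorithm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sweep}{Sweep}

\begin{document}

\begin{center}
\textbf{\large Linear convergence of a primal-dual fixed point algorithm with dynamic stepsize and dual damping for all sum-of-norms least squares problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
We study the minimization, in finite dimensions, of a least squares term plus a sum of Euclidean norms of affine functions. This class contains image restoration with isotropic total variation and the group Lasso with overlapping groups. With constant stepsizes, the primal-dual fixed point algorithm PDFP$^2$O can converge sublinearly on such problems. We show that a dynamic stepsize, combined with a damping of the dual variable that vanishes exponentially fast, restores linear convergence on all of them. The stepsizes and damping factors follow an explicit schedule with two integer parameters. For every problem and every starting point, the primal and dual iterates converge R-linearly to a saddle point, provided that the first parameter is large enough and the second is large enough in terms of the first. A restart test removes the need to know these parameters. No rank, strong convexity, uniqueness or strict complementarity assumption is made. The proof shows that a falling stepsize performs facial reduction of the dual problem implicitly. The results hold in exact arithmetic, and the rate depends on the problem.

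\medskip
\noindent\textbf{Mathematics Subject Classification} 47H09, 90C25, 65K10

\section{Introduction}

This paper asks whether a dynamic stepsize can make an explicit primal-dual iteration converge linearly on every problem of the form
\begin{equation}\label{P}
\min_{x\in\R^m}\ f(x)+\sum_{i=1}^{p}\|D_ix-d_i\|,\qquad f(x)=\tfrac12\|Ax-b\|^2 .
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm, and the matrices $A,D_i$ and vectors $b,d_i$ are arbitrary. Regularization weights are absorbed into $D_i$ and $d_i$. When $D_ix$ is the discrete gradient at pixel $i$ and $d_i=0$, \eqref{P} is the isotropic total variation (TV) model for denoising, deblurring or CT reconstruction. Anisotropic TV, the overlapping group Lasso, TV-$\ell_1$ restoration and multifacility location are other instances.

Stack the blocks into $D$ and $d$. Let $B=\prod_iB_i$ be the corresponding product of closed unit balls, let $\Pi$ denote Euclidean projection, and put $M=I-\lambda DD^T$. The algorithm PDFP$^2$O of Chen, Huang and Zhang \cite{CHZ}, also found by Loris and Verhoeven \cite{LV}, iterates the map $\Phi_\gamma(x,y)=(x^+,y^+)$ given by
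\begin{equation}\label{Phi}
\left\{\begin{array}{l}
y^+=\Pi_B\bigl(My+\frac{\lambda}{\gamma}\,(D(x-\gamma\nabla f(x))-d)\bigr),\\[3pt]
x^+=x-\gamma\nabla f(x)-\gamma D^Ty^+ .
\end{array}\right.
\end{equation}
Wen, Yue, Tang and Peng \cite{WYTP} let the stepsizes depend on the iteration, and they observed faster convergence in a CT experiment. Both \cite{CHZ} and \cite{WYTP} state a linear rate when $f$ is strongly convex and $D$ has full row rank. As noted in \cite{WYTP}, this leaves out most problems of interest. In particular, the two-dimensional discrete gradient does not have full row rank.

Later work obtained linear rates for splitting methods in several other settings. These include a weakened strong convexity together with a rank condition \cite{LS}, piecewise linear-quadratic problems such as anisotropic TV \cite{LFP}, and groups that do not overlap \cite{ZS}. The results that apply to isotropic TV assume nondegeneracy or strict complementarity \cite{LFPe,GJZ,DLY}. For constant stepsizes some assumption is needed, since a $2\times2$ image already gives sublinear convergence (Section 5). The accelerated stepsize rules of \cite{CP,CMR} need no nondegeneracy, but they require strong convexity and guarantee only $\|x_n-x^*\|=O(1/n)$.

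We prove that none of these assumptions is needed if the stepsize varies in a suitable way and the dual variable is occasionally multiplied by a factor slightly below $1$. The schedule is fixed before the run. It uses base stepsizes satisfying \eqref{steps} and two integers $K$ and $N$. If $K$ is large enough for the given problem and starting point, and $N$ is large enough in terms of $K$, then there is a saddle point $(x^*,y^*)$ such that
\[
\|x_n-x^*\|+\|y_n-y^*\|\le C\,2^{-(n-KN)/(4(2p+1)K)}\qquad(n\ge KN).
\]
This is Theorem \ref{main}. Theorem \ref{free} gives R-linear convergence on every instance of \eqref{P} without knowledge of $K$ and $N$. To our knowledge, no explicit primal-dual splitting scheme was previously known to converge linearly on the whole class.

The difficulty comes from blocks for which $D_ix=d_i$ at every solution, while $\|y_i\|=1$ at every dual solution. The ball $B_i$ may then touch the dual constraints tangentially, and $y_i$ creeps along its boundary. Damping leaves in $D_ix-d_i$ a very small trace that points in the correct direction. Lowering the stepsize magnifies this trace, so that the block behaves like a nondegenerate one. Lowering the stepsize again freezes the block and exposes the next layer of degenerate blocks. One pass through all layers squares the error.

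Section 2 recalls the dynamic stepsize scheme of \cite{WYTP} and presents the new algorithms. Section 3 contains the convergence analysis. Section 4 relates the method to other algorithms, and Section 5 compares it with constant stepsizes on a small denoising problem.

\section{Fixed point algorithms with dynamic stepsize}

Once the stepsize changes, one has to decide how the dual variable is passed from one step to the next. We consider schemes of the form
\begin{equation}\label{DS}
(x_{n+1},y_{n+1})=\Phi_{\gamma_n}(x_n,\theta_ny_n).
\end{equation}
Algorithm 5 of \cite{WYTP} stores $v_{n+1}=\gamma_ny_{n+1}/\lambda$. For constant $\lambda$ it is therefore \eqref{DS} with $\theta_n=\gamma_{n-1}/\gamma_n$. The primal-dual form (4.6) of that paper corresponds instead to $\theta_n=1$. In the first form the fixed points move with $\gamma_n$, whereas the convergence proof in \cite{WYTP} treats them as common to all steps. We use none of the convergence statements made there. We do keep the factor $\theta_n$, and we choose it independently of the stepsize.

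The base stepsizes $\gamma,\lambda>0$ are assumed to satisfy
\begin{equation}\label{steps}
\gamma\|A\|^2<2,\qquad \lambda\Lambda<1,\qquad\text{where }\Lambda=\max_i\sum_{k=1}^p\|D_iD_k^T\|.
\end{equation}
The number $\Lambda$ is the block Gershgorin bound for $\|D\|^2$, so $M$ is positive definite. For isotropic TV with forward differences and unit weight, $\Lambda\le5+4\sqrt2<11$.

The building block is a run at one stepsize, interrupted by dampings whose size is halved each time.

\begin{algorithm}[H]
\caption{$\Sweep(\Phi,k_1,k_2,K)$, acting on the current pair $(x,y)$}
For $k=k_1,\dots,k_2$, perform block $k$:\\
\hspace*{2em}replace $y$ by $(1-2^{-k})y$, and then apply the map $\Phi$ to $(x,y)$ $K$ times.
\end{algorithm}

The main algorithm consists of a warm-up followed by epochs. Within each epoch the stepsize falls geometrically from one stage to the next. The integer $P$ must be at least the depth $r\le p$ defined in Section 3.1, so $P=p$ is always admissible.

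\begin{algorithm}[H]
\caption{PDFP$^2$O with dynamic stepsize and dual damping}\label{alg}
Initialization: choose $(x_0,y_0)$, stepsizes satisfying \eqref{steps}, and integers $K\ge3$, $N\ge1$. Put $L_0=K$ and $L_{s+1}=\lceil 3L_s/2\rceil$.\\
Warm-up: perform $\Sweep(\Phi_\gamma,1,K,N)$.\\
Epochs $s=0,1,2,\dots$: put $L=L_s$ and $\eps=2^{-L}$. For $t=0,1,\dots,2P$, perform stage $t$, which is $\Sweep(\Phi_{\gamma\eps^t},L,2L,K)$.
\end{algorithm}

We write $z_n=(x_n,y_n)$ for the pair after $n$ steps. No stepsize exceeds $\gamma$, and a step costs the same as a step of PDFP$^2$O. Suitable values of $K$ and $N$ can be found by trial, as follows.

\begin{algorithm}[H]
\caption{Algorithm \ref{alg} with a restart test}\label{algfree}
Fix an enumeration of all integer pairs $(K,N)$ with $K\ge3$, $N\ge1$. Run Algorithm \ref{alg} with $P=p$ and the first pair. In each epoch $s$, test that\\
\hspace*{2em}(a) all iterates are within $2^{-L_s/2}$ of the point where the epoch started;\\
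\hspace*{2em}(b) the last iterate $z$ satisfies $\|z-\Phi_\gamma z\|\le2^{-L_s/2}$.\\
If a test fails, start again from $(x_0,y_0)$ with the next pair.
\end{algorithm}

\section{Convergence analysis}

\subsection{Model operators}

The substitution $x=\gamma x'$ replaces $(A,b,d,\gamma_n)$ by $(\sqrt\gamma A,b/\sqrt\gamma,d/\gamma,\gamma_n/\gamma)$ and leaves $D$, $\lambda$ and $y_n$ unchanged. We may therefore assume that $\gamma=1$ and $\|A\|^2<2$, and we write $T=\Phi_1$. Distances between pairs are measured in the norm
\[
\|(x,y)\|_M^2=\|x\|^2+\lambda^{-1}\ip{y}{My}.
\]
Every damping $(x,y)\mapsto(x,(1-\tau)y)$ with $0\le\tau\le1$ is nonexpansive in this norm. The normal cone of a convex set $Q$ at $y$ is $\mathcal N_Q(y)$. The letter $C$ denotes positive constants that may change from line to line.

\begin{lem}[Hoffman \cite{Hof}]\label{hof}
If the polyhedron $\mathcal P=\{x:Wx\le a\}$ is nonempty, there is $C$ such that $\dist(x,\mathcal P)\le C\|(Wx-a)_+\|$ for all $x$.
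\end{lem}

\begin{lem}\label{proj}
Let $e$ be a unit vector, $\mathbb B$ the closed unit ball, and $H=\{y:\ip ey\le1\}$. Then $\|\Pi_{\mathbb B}w-\Pi_Hw\|\le\frac32\|w-e\|^2$ for all $w$.
\end{lem}

\begin{proof}
Both projections equal $w$ if $\|w\|\le1$. Otherwise
\[
\Pi_Hw-\Pi_{\mathbb B}w=(\|w\|-1)(\Pi_{\mathbb B}w-e)+\bigl[\|w\|-1-(\ip ew-1)_+\bigr]e .
\]
The first term has norm at most $\|w-e\|^2$. The bracket lies between $0$ and $\|w\|-\ip ew\le\frac12\|w-e\|^2$.
\end{proof}

The objective in \eqref{P} is a coercive function of $(Ax,Dx)$, so the solution set $X^*$ is nonempty. Since all its terms are finite and convex, $f(x)+\ip y{Dx-d}$ has saddle points on $\R^m\times B$. They form a product $Z^*=X^*\times Y^*$, with $Y^*$ convex and compact. The vector $Ax^*$ is the same for all $x^*\in X^*$, and so is
\[
c=-\nabla f(x^*).
\]
Let $E$ be the set of indices $i$ such that $\|y_i\|=1$ for all $y\in Y^*$. By strict convexity of $B_i$, for $i\in E$ the block $y_i$ equals one unit vector $e_i$ throughout $Y^*$. We put $H_i=\{y_i:\ip{e_i}{y_i}\le1\}$. By averaging, we fix $y^\circ\in Y^*$ with $\|y_i^\circ\|<1$ for all $i\notin E$.

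\begin{defn}[Levels]
At level $j=0$ put $\phi=f$ and $G\xi=D\xi-d$. At levels $j\ge1$ put $\phi(\xi)=-\ip c\xi$ and $G\xi=D\xi$. The level meant will always be clear. Starting from $S_0=\emptyset$, define
\begin{align*}
X_j&=\{\xi:\ \nabla\phi(\xi)=-c,\quad G_i\xi\in\R_+e_i\ (i\in E\setminus S_j),\quad G_i\xi=0\ (i\notin E)\},\\
J_j&=\{i\notin S_j:\ G_i\xi\ne0\text{ for some }\xi\in X_j\},\qquad S_{j+1}=S_j\cup J_j .
\end{align*}
For $i\in J_j$ let $\ell_i(\xi)=\ip{e_i}{G_i\xi}$. The \emph{margin} of $\xi$ is $\mu_j(\xi)=\min_{i\in J_j}\ell_i(\xi)$, with $\min\emptyset=+\infty$.
\end{defn}

Thus $X_0=X^*$ is a polyhedron, $X_j$ is a polyhedral cone for $j\ge1$, and $S_j\subset E$. For $\xi\in X_j$ we have
\begin{equation}\label{onX}
G_i\xi=\ell_i(\xi)e_i,\quad \ell_i(\xi)\ge0\quad(i\in J_j),\qquad G_i\xi=0\quad(i\notin S_{j+1}).
\end{equation}
By averaging, each $X_j$ contains a point $\xi^\circ_j$ of positive margin. The optimality conditions at $\xi_0^\circ$ give
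\begin{equation}\label{Ystar}
Y^*=\{y\in B:\ D^Ty=c,\ y_i=e_i\ (i\in J_0)\}.
\end{equation}
The next lemma is the facial reduction of Borwein and Wolkowicz \cite{BW}, specialized to \eqref{Ystar}.

\begin{lem}\label{fr}
If $j\ge1$ and $S_j\ne E$, then $J_j\neq\emptyset$.
\end{lem}

\begin{proof}
Let $R=E\setminus S_j$ and $V=\{h:D^Th=0,\ h_i=0\ (i\in S_j)\}$. Suppose that some $h\in V$ had $\ip{e_i}{h_i}<0$ for all $i\in R$. For small $s>0$, the point $y^\circ+sh$ would lie in $Y^*$ and its blocks in $R$ would have norm less than $1$. This contradicts $R\subset E$.

By Gordan's theorem of the alternative, there are $\alpha_i\ge0$, not all zero, with $\sum_{i\in R}\alpha_i\ip{e_i}{h_i}=0$ on $V$. The space $V^\perp$ is the sum of the range of $D$ and the vectors supported on $S_j$. Hence some $\xi$ satisfies $D_i\xi=\alpha_ie_i$ for $i\in R$ and $D_i\xi=0$ for $i\notin E$. This $\xi$ lies in $X_j$ and shows that $J_j\ne\emptyset$.
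\end{proof}

The \emph{depth} $r$ of the problem is the least $j\ge0$ with $S_{j+1}=E$. Lemma \ref{fr} gives $r\le p$. From now on $P\ge r$ is fixed.

\begin{defn}[Models]
Let $Q=\prod_iQ_i$, where $Q_i=\{e_i\}$ for $i\in S_j$, $Q_i=B_i$ for $i\notin E$, and $Q_i$ is either $B_i$ or $H_i$ for $i\in E\setminus S_j$. The associated \emph{model of level $j$} is the map $z=(\xi,y)\mapsto z^+=(\xi^+,y^+)$ given by
\begin{equation}\label{model}
w(z)=My+\lambda G(\xi-\nabla\phi(\xi)),\qquad y^+=\Pi_Qw(z),\qquad \xi^+=\xi-\nabla\phi(\xi)-D^Ty^+ .
\end{equation}
For $t\ge0$ and $j=\lceil t/2\rceil$, let $T_t$ be the following model of level $j$. If $t$ is odd, $Q_i=H_i$ on $E\setminus S_j$. If $t$ is even, $Q_i=B_i$ on $J_j$ and $Q_i=H_i$ on $E\setminus S_{j+1}$.
\end{defn}

The map $T$ itself is the model of level $0$ with $Q=B$. The maps $T_t$ appear only in the analysis, where $T_t$ describes stage $t$ of an epoch.

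\begin{lem}\label{basic}
Consider a model of level $j$, and let $\kappa=1-\|A\|^2/2>0$.

(i) The vector $u=G\xi^++\lambda^{-1}M(y-y^+)$ lies in $\mathcal N_Q(y^+)$.

(ii) The fixed point set is
\[
X_j\times\{y\in Q:\ D^Ty=c,\ \ip{e_i}{y_i}=1\ (i\in J_j)\}.
\]
At a fixed point, $u=G\xi$ and $w(z)=y+\lambda G\xi$.

(iii) For any two points $z,\tilde z$,
\begin{equation}\label{firm}
\|z^+-\tilde z^+\|_M^2\le\|z-\tilde z\|_M^2-\kappa\|(z-z^+)-(\tilde z-\tilde z^+)\|_M^2-2\ip{u-\tilde u}{y^+-\tilde y^+}.
\end{equation}
In particular, the model is nonexpansive and its iterates converge to a fixed point.
\end{lem}

\begin{proof}
(i) Substitution gives $w(z)-y^+=\lambda u$.

(ii) The fixed points are the solutions of $\nabla\phi(\xi)+D^Ty=0$, $G\xi\in\mathcal N_Q(y)$. These are the saddle points of $\phi(\xi)+\ip y{G\xi}$ on $\R^m\times Q$, so they form a product. Setting $y=y^\circ$ identifies the first factor. Setting $\xi=\xi_j^\circ$ and using \eqref{onX} identifies the second.

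(iii) By (i) and \eqref{model}, in the inner product of $\|\cdot\|_M$,
\[
\ip{(z-z^+)-(\tilde z-\tilde z^+)}{z^+-\tilde z^+}_M=\ip{\nabla\phi(\xi)-\nabla\phi(\tilde\xi)}{\xi^+-\tilde\xi^+}+\ip{u-\tilde u}{y^+-\tilde y^+}.
\]
The first term on the right vanishes if $j\ge1$. If $j=0$, it is at least $-\frac14\|A((\xi-\xi^+)-(\tilde\xi-\tilde\xi^+))\|^2$. Expanding $\|z-\tilde z\|_M^2$ now gives \eqref{firm}. The last inner product in \eqref{firm} is nonnegative because normal cones are monotone. Hence the iterates are Fej\'er monotone and their increments tend to zero. In finite dimensions they therefore converge to a fixed point.
\end{proof}

Write $Z_t=X_j\times Y_t$ for the fixed point set of $T_t$. For odd $t$ we have $0\in X_j$, and the fixed point conditions at $\xi=0$ give $Y_t=\{y\in Q:D^Ty=c\}$. Together with Lemma \ref{basic}(ii), this shows that
\begin{equation}\label{Yt}
Y_{2j}=Y_{2j+1}=\{y:\ D^Ty=c,\ y_i=e_i\ (i\in S_{j+1}),\ y_i\in H_i\ (i\in E),\ y_i\in B_i\ (i\notin E)\}.
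\end{equation}
Consequently $Y^*\subset Y_t$ for all $t$, and $Y_{2P}=Y^*$.

Unlike $T$, the maps $T_t$ always contract locally towards their fixed point sets. The proof combines two known devices: the polyhedrality of the rays $\R_+e_i$, as in \cite{ZS}, and a Slater point for the nonpolyhedral constraints, as in \cite{BBL}.

\begin{lem}\label{contr}
Let $j=\lceil t/2\rceil$ and let $\Omega\subset Z_t$ be compact. If $t$ is even, assume that $\mu_j(\xi)>0$ for all $(\xi,y)\in\Omega$. Then there is $q\in(0,1)$ such that $\dist(T_tz,Z_t)\le q\dist(z,Z_t)$ for all $z$ in a neighbourhood of $\Omega$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{dualeb}
\dist(y,Y_t)\le C\|D^Ty-c\|
\end{equation}
when $y$ lies in a bounded set and satisfies all constraints of \eqref{Yt} except $D^Ty=c$. Lemma \ref{hof} gives a point $y'$ that satisfies the linear constraints of \eqref{Yt}, with $\eta=\|y'-y\|\le C\|D^Ty-c\|$. Choose $\sigma>0$ with $\|y_i^\circ\|\le1-\sigma$ for $i\notin E$. Then $(\sigma y'+\eta y^\circ)/(\sigma+\eta)$ lies in $Y_t$ and is within $C\eta$ of $y$. This proves \eqref{dualeb}.

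Now write $T_tz=(\xi,y)$, $\delta=\|z-T_tz\|_M$ and $\Delta=\dist(T_tz,Z_t)$. Let $(\hat\xi,\hat y)\in Z_t$ attain this distance. For $z$ close to $\Omega$ these points are bounded, and $\mu_j(\hat\xi)\ge1/C$ if $t$ is even. By Lemma \ref{basic}(i) there is $u\in\mathcal N_Q(y)$ with
\[
\|\nabla\phi(\xi)+D^Ty\|+\|u-G\xi\|\le C\delta .
\]
For any $\bar y\in Y_t$, pair these two residuals with $\xi-\hat\xi$ and $y-\bar y$ respectively, and add. This gives
\begin{multline}\label{mono}
\ip{\nabla\phi(\xi)-\nabla\phi(\hat\xi)}{\xi-\hat\xi}+\sum_i\ip{u_i}{y_i-\bar y_i}+\sum_i\ip{G_i\hat\xi}{\bar y_i-y_i}\\
\le C\delta\,\|(\xi-\hat\xi,y-\bar y)\|_M .
\end{multline}
Every term on the left is nonnegative. Put $\omega=\delta+\sqrt{\delta\Delta}$.

Take $\bar y=y^\circ$. For $i\notin E$ we have $\ip{u_i}{y_i-y_i^\circ}\ge\sigma\|u_i\|$, so $\|u_i\|\le C\delta$.

Take $\bar y=\hat y$. The first term of \eqref{mono} gives $\|\nabla\phi(\xi)+c\|\le C\omega$, and hence $\|D^Ty-c\|\le C\omega$. If $t$ is even and $i\in J_j$, then
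\[
\ip{G_i\hat\xi}{\hat y_i-y_i}=\ell_i(\hat\xi)(1-\ip{e_i}{y_i})\ge\tfrac12\ell_i(\hat\xi)\|y_i-e_i\|^2 .
\]
Thus $\|y_i-e_i\|\le C\omega$, and $u_i=\|u_i\|y_i$ is within $C\omega$ of $\R_+e_i$. All other blocks in $E\setminus S_j$ have $Q_i=H_i$, so that $u_i\in\R_+e_i$.

We have shown that $\xi$ violates the constraints defining $X_j$ by at most $C\omega$. Lemma \ref{hof} yields $\dist(\xi,X_j)\le C\omega$. If $t$ is even, replace $y_i$ by $e_i$ on $J_j$, which moves $y$ by at most $C\omega$. For both parities \eqref{dualeb} then yields $\dist(y,Y_t)\le C\omega$. Hence $\Delta\le C(\delta+\sqrt{\delta\Delta})$, and so $\Delta\le C\delta$. Finally, \eqref{firm} gives $\dist(z,Z_t)^2\ge\Delta^2+\kappa\delta^2\ge(1+\kappa/C^2)\Delta^2$.
\end{proof}

\subsection{The effect of damping}

We first follow a sweep whose map is close to $T_t$.

\begin{lem}\label{sweep}
Let $t,\Omega,q$ be as in Lemma \ref{contr}, let $C_0>0$, and put $C_1=C_0+1+2\max_{(\xi,y)\in\Omega}\|(0,y)\|_M$. There are $K_0$ and $C_2$ with the following property. Let $L\ge K\ge K_0$, $\eps=2^{-L}$, $\hat z\in\Omega$ and $0\le\nu\le\eps/(K(L+1))$. Let $\Phi$ be a map such that
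\[
\|\Phi z-T_tz\|_M\le\nu\quad\text{whenever}\quad\|z-\hat z\|_M\le C_1\eps .
\]
If $\Sweep(\Phi,L,2L,K)$ starts within $C_0\eps$ of $\hat z$, then

(i) it stays within $C_1\eps$ of $\hat z$;

(ii) after block $k$, its distance to $Z_t$ is at most $C_2(q^K2^{-k}+\nu)$;

(iii) it ends within $K(L+1)\nu$ of the end of $\Sweep(T_t,L,2L,K)$ started at the same point.
\end{lem}

\begin{proof}
Write $\hat z=(\hat\xi,\hat y)$. There are $K(L+1)$ steps. Each step taken from the ball of radius $C_1\eps$ about $\hat z$ increases the distance to $\hat z$ by at most $\nu$. The damping in block $k$ increases it by at most $2^{-k}\|(0,\hat y)\|_M$. This proves (i) by induction. Part (iii) follows because $T_t$ and the dampings are nonexpansive.

Choose $K_0$ so that Lemma \ref{contr} applies on the ball and $q^{K_0}\le\frac14$. The distance $\Delta_k$ to $Z_t$ after block $k$ satisfies
\[
\Delta_k\le q^K(\Delta_{k-1}+C2^{-k})+\frac{\nu}{1-q},\qquad\Delta_{L-1}\le C_02^{-L}.
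\]
By induction, $\Delta_k\le3\max\{C_0,C\}\,q^K2^{-k}+\frac43\nu/(1-q)$, which is (ii).
\end{proof}

The purpose of damping is to produce positive margins. The next lemma contains the mechanism. Its use of two test directions resembles Novikoff's analysis of the perceptron \cite{Nov}. An \emph{orbit} is a finite succession of dampings and steps of a given model of level $j$. For $i\in J_j$ we put
\[
a_i=\sum\bigl(1-\ip{e_i}{y_i^+}\bigr),
\]
where the sum runs over the outputs $y^+$ of all steps of the orbit. All summands are nonnegative.

\begin{lem}\label{land}
Fix a model of level $j$ and a set $U\subset J_j$. Consider a sequence of orbits, each beginning with a damping by $1-\tau$ followed by a step, where $\tau>0$ tends to $0$ along the sequence. Suppose that

(a) the orbit starts within $o(\tau)$ of a fixed point $(\xi',y')$ with $\max_i\|y_i'\|\le1+o(1)$;

(b) its last primal point is within $o(\tau)$ of a point $\xi''\in X_j$, where $\xi''$ stays bounded and $\ell_i(\xi'')=o(\tau)$ for $i\in U$;

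(c) $a_i=o(\tau)$ for $i\in J_j\setminus U$.

\noindent Then $U=\emptyset$.
\end{lem}

\begin{proof}
Let $\eta,\eta'\in X_j$ and $h=\eta-\eta'$. Then $\ip{\nabla\phi(\xi)}h=-\ip ch$ for all $\xi$; at level $0$ this holds because $Ah=0$. Since $c=D^Ty^\circ$ and $y_i^+=y_i^\circ$ on $S_j$, \eqref{onX} shows that each step satisfies
\[
\ip{\xi^+-\xi}{h}=\ip{y^\circ-y^+}{Dh}=\sum_{i\in J_j}\bigl(1-\ip{e_i}{y_i^+}\bigr)\bigl(\ell_i(\eta)-\ell_i(\eta')\bigr).
\]
Dampings do not move $\xi$. Summing over the orbit and using (a)--(c), we obtain, with $v=\xi''-\xi'$,
\begin{equation}\label{perc}
\sum_{i\in U}a_i\bigl(\ell_i(\eta)-\ell_i(\eta')\bigr)=\ip{v}{\eta-\eta'}+o(\tau)\|\eta-\eta'\| .
\end{equation}
Let $a=\sum_{i\in U}a_i$. The choice $\eta=\xi_j^\circ$, $\eta'=\xi''$ in \eqref{perc} gives $a\le C\|v\|+o(\tau)$. The choice $\eta=\xi''$, $\eta'=\xi'$ gives $\|v\|^2\le o(\tau)(a+\|v\|)$, because $\ell_i(\xi')\ge0$. Together these imply
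\begin{equation}\label{small}
\|v\|=o(\tau),\qquad a=o(\tau).
\end{equation}

Suppose that $i\in U$. By (b), \eqref{onX} and \eqref{small}, $G_i\xi'=o(\tau)$. The $i$th block of the vector projected in the first step is therefore
\[
w_i=(1-\tau)y_i'+\tau\lambda D_iD^Ty'+o(\tau).
\]
Lemma \ref{basic}(ii) gives $\ip{e_i}{y_i'}=1$. Hence, for small $\tau$,
\[
0<\ip{e_i}{w_i}\le1-(1-\lambda\Lambda)\tau+o(\tau).
\]
Projection onto $B_i$ or $H_i$ does not increase a positive value of $\ip{e_i}{\cdot}$. Thus $a_i\ge(1-\lambda\Lambda)\tau-o(\tau)$. Since $\lambda\Lambda<1$, this contradicts \eqref{small}.
\end{proof}

We apply Lemma \ref{land} first to the warm-up and then to the odd stages.

\begin{lem}\label{warm}
For every starting point there are a constant $C$ and a point $z^\infty=(x^\infty,y^\infty)\in Z^*$ with $\mu_0(x^\infty)>0$ such that the following holds. For each $K\ge1$ and all sufficiently large $N$, $\Sweep(T,1,K,N)$ ends within $C2^{-K}$ of $z^\infty$.
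\end{lem}

\begin{proof}
Let $T^\infty z=\lim_NT^Nz$. With $(x^0,y^0)$ the starting point, define
\[
z^k=(x^k,y^k)=T^\infty\bigl(x^{k-1},(1-2^{-k})y^{k-1}\bigr)\in Z^*\qquad(k\ge1).
\]
The maps $T^N$ are nonexpansive and converge pointwise to $T^\infty$. Therefore the end of $\Sweep(T,k,l,N)$, started at $z^{k-1}$, tends to $z^l$ as $N\to\infty$. For $k\ge2$ the point $z^{k-1}$ is fixed by $T^\infty$, so $\|z^k-z^{k-1}\|_M\le C2^{-k}$. Hence $\|z^k-z^\infty\|_M\le C2^{-k}$ for some $z^\infty\in Z^*$.

It remains to show that $U=\{i\in J_0:\ell_i(x^\infty)=0\}$ is empty. Let $\tau=2^{-k}$ with $k\to\infty$. Consider the orbit $\Sweep(T,k,2k,N)$ started at $z^{k-1}$, with $N$ so large that it ends within $C\tau^2$ of $z^\infty$. Conditions (a) and (b) of Lemma \ref{land} hold with $\xi''=x^\infty$.

The orbit stays within $C\tau$ of $z^\infty$. Its dampings therefore increase $\|z-z^\infty\|_M^2$ by at most $C\tau^2$ in total. By \eqref{firm}, each step decreases this quantity by at least $2\ell_i(x^\infty)(1-\ip{e_i}{y_i^+})$, for any $i\in J_0$. Hence $a_i\le C\tau^2$ for $i\in J_0\setminus U$. This is (c), and so $U=\emptyset$.
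\end{proof}

\begin{lem}\label{odd}
Let $t=2j-1$ with $j\ge1$, and let $C_0>0$. There are $\alpha>0$ and $K_0$ with the following property. If $L\ge K\ge K_0$, $\eps=2^{-L}$, and $\Sweep(T_t,L,2L,K)$ starts within $C_0\eps$ of $\{0\}\times Y^*$, then its last primal point $\xi$ satisfies $\mu_j(\xi)\ge\alpha\eps$.
\end{lem}

\begin{proof}
Otherwise there is a sequence of such sweeps with $K\to\infty$ and $\limsup\mu_j(\xi)/\eps\le0$. Apply Lemma \ref{sweep} with $\Omega=\{0\}\times Y^*$ and $\nu=0$. It gives $\xi''\in X_j$ with $\|\xi''-\xi\|\le C\eps^2$ and $\|\xi''\|\le C\eps$. Pass to a subsequence along which $\ell_i(\xi'')/\eps$ converges for each $i\in J_j$. The set $U$ of indices with limit $0$ is nonempty.

Choose integers $g\to\infty$ with $1\le g\le L/2$, growing so slowly that $\tau=2^{-g}\eps$ satisfies $\ell_i(\xi'')=o(\tau)$ for $i\in U$. Consider the part of the sweep that begins with block $L+g$. By Lemma \ref{sweep}, it starts within $Cq^K\tau=o(\tau)$ of a fixed point $z'=(\xi',y')$, and $y'$ is within $C\eps$ of $Y^*\subset B$. Thus (a) of Lemma \ref{land} holds. So does (b), since $\eps^2=o(\tau)$.

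This part of the sweep stays within $C\tau=o(\eps)$ of $z'$. For $i\in J_j\setminus U$ it follows that $\ell_i(\xi')\ge\eps/C$, and that in every step
\[
\ip{e_i}{w_i(z)}=1+\lambda\ell_i(\xi')+O(\tau)>1 .
\]
The projection onto $H_i$ then gives $\ip{e_i}{y_i^+}=1$, so $a_i=0$. Hence (c) holds, and Lemma \ref{land} contradicts $U\ne\emptyset$.
\end{proof}

\subsection{Linear convergence rate in the general case}

We can now show that one epoch squares the distance to the saddle point set.

\begin{thm}\label{epoch}
Assume \eqref{steps} and $P\ge r$. Let $\Omega_0\subset X^*$ be compact with $\mu_0>0$ on $\Omega_0$, and let $C_0>0$. There are $K_0$ and $C_*$ with the following property. Let $L\ge K\ge K_0$ and $\eps=2^{-L}$. If an epoch with these parameters starts within $C_0\eps$ of $(\hat x,\hat y)\in\Omega_0\times Y^*$, then it stays within $C_*\eps$ of $(\hat x,\hat y)$ and ends within $C_*\eps^2$ of $Z^*$.
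\end{thm}

\begin{proof}
In this proof all constants, including those in $O(\cdot)$, are independent of $K$, $L$, $(\hat x,\hat y)$ and the starting point. We increase $K_0$ finitely many times.

In stage $t$, with $j=\lceil t/2\rceil$, we use the variable $\xi$ defined by
\begin{equation}\label{zoom}
x=\bar x_j+\eps^t\xi,\qquad\bar x_j=\sum_{l<j}\eps^{2l}\xi^l,\qquad\bar x_0=0 .
\end{equation}
The point $\xi^l$ is chosen at the end of stage $2l$. We prove by induction on $t$ that
\begin{itemize}
\item[(I)] $\xi^l\in X_l$, $\|\xi^l\|\le C$ and $\mu_l(\xi^l)\ge1/C$ for all $l<j$;
\item[(II)] stage $t$ starts with $(\xi,y)$ within $C\eps$ of $\hat z=(\hat\xi,\hat y)$, where $\hat\xi=0$ if $t$ is odd, and $\hat\xi\in X_j$, $\|\hat\xi\|\le C$, $\mu_j(\hat\xi)\ge1/C$ if $t$ is even.
\end{itemize}
For $t=0$ this holds with $\hat\xi=\hat x$. Assume it for some $t\le2P$. The possible points $\hat z$ lie in a fixed compact set $\Omega\subset Z_t$ to which Lemma \ref{sweep} applies. Let $C_1$ be the constant of that lemma, and let $\Phi$ be the map $\Phi_{\eps^t}$ written in the variables $z=(\xi,y)$.

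\emph{Step 1: comparison with the model.} We claim that
\begin{equation}\label{compare}
\|\Phi z-T_tz\|_M\le C\eps^2\qquad\text{whenever }\|z-\hat z\|_M\le C_1\eps .
\end{equation}
Let $w=w(z)$ be the vector projected by $T_t$, and let $\tilde w$ be the vector projected by $\Phi$. Since $w(\cdot)$ is affine, Lemma \ref{basic}(ii) gives
\begin{equation}\label{w}
w=\hat y+\lambda G\hat\xi+O(\eps).
\end{equation}
If $t=0$, then $\tilde w=w$. If $t\ge1$, then $\eps^t\xi=O(\eps^{2j})$ for both parities of $t$. Hence
\begin{equation}\label{x0}
x=\xi^0+O(\eps^2),\qquad\nabla f(x)=-c+O(\eps^2),
\end{equation}
and therefore
\begin{equation}\label{wt}
\tilde w=w+\lambda\eps^{-t}(D\bar x_j-d)+O(\eps^2).
\end{equation}
By (I) and \eqref{onX}, for $t\ge1$ we have
\begin{equation}\label{layers}
D_i\bar x_j-d_i=\begin{cases}0,&i\notin S_j,\\ \eps^{2l}\bigl(\beta_ie_i+O(\eps^2)\bigr),&i\in J_l,\ l<j,\end{cases}
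\end{equation}
where $\beta_i\ge\mu_l(\xi^l)\ge1/C$. We now compare the two projections block by block.

If $Q_i=B_i$, then $i\notin S_j$ and $\tilde w_i=w_i+O(\eps^2)$. The projections differ by $O(\eps^2)$.

If $Q_i=H_i$, then again $\tilde w_i=w_i+O(\eps^2)$. Moreover $G_i\hat\xi=0$, so $w_i=e_i+O(\eps)$ by \eqref{w}. Lemma \ref{proj} gives $\Pi_{B_i}\tilde w_i=\Pi_{H_i}w_i+O(\eps^2)$.

If $Q_i=\{e_i\}$, then $i\in J_l$ for some $l<j$. By \eqref{w}, $w_i=e_i+O(\eps^{2j-t})$ for both parities. Since $2j\ge2l+2$, \eqref{wt} and \eqref{layers} give
\[
\tilde w_i=(1+\lambda\beta_i\eps^{2l-t})e_i+O(\eps^{2l-t+2}).
\]
As $t>2l$, this vector lies outside $B_i$ for small $\eps$. Normalizing it gives $\Pi_{B_i}\tilde w_i=e_i+O(\eps^2)$.

Thus the dual outputs differ by $O(\eps^2)$. The primal output of $\Phi$ is $\xi-\nabla f(x)-D^Ty^+$, and $\nabla f(x)=\nabla\phi(\xi)+O(\eps^2)$. This proves \eqref{compare}.

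\emph{Step 2: the end of the stage.} Put $\nu=C\eps^2$. Since $K\le L$,
\[
K(L+1)\nu/\eps\le CL(L+1)2^{-L},
\]
which is as small as we wish when $K_0$ is large. By Lemma \ref{sweep}, the stage stays within $C_1\eps$ of $\hat z$. By the same lemma with $k=2L$, it ends at a point $(\xi,y)$ such that
\begin{equation}\label{end}
\|\xi-\xi''\|\le C\eps^2\ \text{ for some }\xi''\in X_j,\qquad\dist(y,Y_t)\le C\eps^2 .
\end{equation}

\emph{Step 3: the next stage.} We already know that $y=\hat y+O(\eps)$.

If $t=2j$, put $\xi^j=\xi''$. Since $\xi^j=\hat\xi+O(\eps)$, (I) holds for $l=j$. In the variables of stage $t+1$, the primal point is $(\xi-\xi^j)/\eps=O(\eps)$. This is (II).

If $t=2j-1$, Lemma \ref{odd}, Lemma \ref{sweep}(iii) and \eqref{end} give
\[
\mu_j(\xi'')\ge\alpha\eps-CK(L+1)\eps^2\ge\alpha\eps/2 .
\]
Also $\|\xi''\|\le C\eps$. In the variables of stage $t+1$, the primal point is $\xi/\eps=\xi''/\eps+O(\eps)$. Since $X_j$ is a cone, (II) holds with $\hat\xi=\xi''/\eps$.

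This completes the induction. Throughout the epoch, $y=\hat y+O(\eps)$. In stage $0$ we have $x=\hat x+O(\eps)$, and in the later stages the same follows from \eqref{x0}. At the end of stage $2P$, \eqref{x0} and \eqref{end} show that $x$ is within $C\eps^2$ of $\xi^0\in X^*$ and that $y$ is within $C\eps^2$ of $Y_{2P}=Y^*$.
\end{proof}

\begin{thm}\label{main}
Consider any instance of \eqref{P} and any starting point. Let $\gamma,\lambda$ satisfy \eqref{steps}, and let $P\ge r$, for example $P=p$. There are constants $K_0$ and $C$, and numbers $N_0(K)$, such that for all $K\ge K_0$ and $N\ge N_0(K)$ the iterates of Algorithm \ref{alg} converge to a saddle point $(x^*,y^*)$. In particular $x^*$ solves \eqref{P}. Moreover,
\begin{equation}\label{rate}
\|x_n-x^*\|+\|y_n-y^*\|\le C\,2^{-(n-KN)/(4(2P+1)K)}\qquad\text{for all }n\ge KN .
\end{equation}
\end{thm}

\begin{proof}
Take $z^\infty$ from Lemma \ref{warm}, and let $C_0\ge1$ bound the constant of that lemma. Choose $\rho>0$ such that $\mu_0>0$ on $\Omega_0=\{x\in X^*:\|x-x^\infty\|\le\rho\}$. Let $K_0\ge3$ and $C_*$ be given by Theorem \ref{epoch}, and write $\eps_s=2^{-L_s}$. We have $\eps_{s+1}\ge\eps_s^{3/2}/2$ and $\sum_{s'\ge s}\eps_{s'}\le2\eps_s$. We may thus increase $K_0$ so that, for $K\ge K_0$,
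\[
C_*\eps_s^2\le\eps_{s+1}\quad(s\ge0),\qquad(C_*+1)\sum_{s\ge0}\eps_s\le\rho .
\]

By Lemma \ref{warm}, for $N\ge N_0(K)$ epoch $0$ starts within $C_0\eps_0$ of $\hat z_0=z^\infty$. Suppose that epoch $s$ starts within $C_0\eps_s$ of $\hat z_s\in\Omega_0\times Y^*$. By Theorem \ref{epoch}, it ends within $\eps_{s+1}$ of some $\hat z_{s+1}\in Z^*$, and
\[
\|\hat z_{s+1}-\hat z_s\|_M\le(C_*+1)\eps_s .
\]
Summing these bounds gives $\|\hat z_{s+1}-z^\infty\|_M\le\rho$. Hence $\hat z_{s+1}\in\Omega_0\times Y^*$, and the induction continues. The points $\hat z_s$ converge to some $z^*\in Z^*$. Every iterate of epoch $s$, including its starting point, satisfies
\begin{equation}\label{ineach}
\|z_n-z^*\|_M\le(3C_*+2)\,2^{-L_s}.
\end{equation}

Epoch $s$ has $(2P+1)K(L_s+1)$ steps. Since $L_s\ge3$ and $L_{s+1}\ge\frac32L_s$, an index $n$ in epoch $s$ satisfies
\begin{equation}\label{count}
n-KN\le(2P+1)K\sum_{s'\le s}(L_{s'}+1)\le4(2P+1)KL_s .
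\end{equation}
Now \eqref{rate} follows from \eqref{ineach} and \eqref{count}.
\end{proof}

\begin{thm}\label{free}
For every instance of \eqref{P}, every starting point and all $\gamma,\lambda$ satisfying \eqref{steps}, Algorithm \ref{algfree} restarts finitely often, and its iterates converge R-linearly to a saddle point.
\end{thm}

\begin{proof}
Let $K\ge K_0$ and $N\ge N_0(K)$. By \eqref{ineach} and the nonexpansiveness of $T$, both tested quantities are at most $C2^{-L_s}$, with $C$ independent of $K$ and $N$. Since $L_s\ge K$, such a pair passes all tests when $K$ is large. Each pair that fails does so after finitely many steps. The algorithm therefore settles on a pair that never fails.

For that pair, test (a) shows that the iterates converge to a point $z^*$, and that those of epoch $s$ are within $5\cdot2^{-L_s/2}$ of it. Test (b) shows that $Tz^*=z^*$, so $z^*\in Z^*$. The count \eqref{count} holds for every pair and turns this bound into a linear rate.
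\end{proof}

\begin{rmk}
The objective of \eqref{P} is locally Lipschitz, so the objective values also converge R-linearly. The thresholds $K_0$ and $N_0(K)$ come from Hoffman constants and compactness arguments. We do not estimate them, and the rate is not claimed to be uniform in the data. The theorems concern exact arithmetic: an epoch at accuracy $\eps$ uses stepsizes as small as $\gamma\eps^{2P}$, which fixed precision can represent usefully only for a limited range of $\eps$. Our proof needs the damping, and we do not know whether it can be omitted.
\end{rmk}

\section{Connections to other algorithms}

\subsection{Methods with dynamic stepsize}

The accelerated primal-dual methods of \cite{CP,CMR} also lower the primal stepsize while keeping the product of the primal and dual stepsizes fixed. Their stepsizes decrease monotonically like $1/n$. In Algorithm \ref{alg} the stepsize falls much faster and returns to $\gamma$ in every epoch. The proof of Theorem \ref{epoch} explains the two roles. The stage with stepsize $\gamma$ corrects $x$, and the later stages correct $y$ while moving $x$ only by $O(\eps^2)$.

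The closest result in spirit is due to Davis, Drusvyatskiy and Jiang \cite{DDJ}. They show that gradient descent, with short steps interlaced with long Polyak steps, locally reaches accuracy $\eps$ in $O(\log^2(1/\eps))$ iterations on smooth functions with fourth-order growth. Schedules that act on several scales also appear in \cite{KMS}. Our problem is nonsmooth and may have several layers of degeneracy. The schedule uses neither long primal steps nor the optimal value, and it needs $O(\log(1/\eps))$ iterations.

\subsection{Facial reduction and active set methods}

Error bounds for convex quadratic systems such as \eqref{Ystar} are in general only of H\"older type, with an exponent governed by the degree of singularity \cite{WP}. Facial reduction removes the singularity by computing exposing vectors and reformulating the problem \cite{BW,PFA}. In Algorithm \ref{alg} the vectors $\xi^1,\xi^2,\dots$ of \eqref{zoom} play the role of exposing vectors. They are never extracted. They are stored in the primal iterate, at the scales $\eps^2,\eps^4,\dots$, and the stepsize selects the scale that acts.

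For example, take $A=I$ and $d=0$, and suppose that the system $D^Ty=b$, $y\in B$ is feasible. Then $x^*=0$, and $Y^*$ is the solution set of this system. Theorem \ref{free} thus finds a point in the intersection of an affine space and a product of balls at a linear rate, without Slater's condition and using only products with $D$ and $D^T$ and projections onto $B$.

Fast convergence for sums of norms is also obtained by active set Newton methods \cite{Ov} and by interior point methods \cite{XY}. Those methods solve linear systems, and the former must decide which terms vanish. Algorithm \ref{alg} does neither.

\section{An example from image denoising}

We close with an elementary tangency example, which shows that Theorem \ref{main} has no analogue for PDFP$^2$O with constant stepsizes. Consider isotropic TV denoising of a $2\times2$ image $x=(x_{11},x_{21},x_{12},x_{22})$. Thus $A=I$, $d=0$ and
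\[
D_1x=(x_{21}-x_{11},\ x_{12}-x_{11}),\qquad D_2x=x_{22}-x_{21},\qquad D_3x=x_{22}-x_{12}.
\]
Let $e_1=(1,1)/\sqrt2$, $y^*=(e_1,0,0)$ and $b=D^Ty^*$. The kernel of $D^T$ is spanned by $h=((1,-1),1,-1)$, and $\|e_1+sh_1\|^2=1+2s^2$. Hence $z^*=(0,y^*)$ is the only saddle point. Here $E=\{1\}$, $J_0=\emptyset$ and $r=1$. For large $K$ and $N$ as in Theorem \ref{main}, Algorithm \ref{alg} therefore converges linearly with three stepsizes per epoch.

\begin{prop}
In this example let $0<\gamma<2$ and $0<\lambda<1/\|D\|^2$. There is a nonempty open set of starting points from which the iterates $z_{n+1}=\Phi_\gamma z_n$ satisfy $\liminf_nn\|z_n-z^*\|>0$, and $x_n$ does not converge R-linearly.
\end{prop}

\begin{proof}
The results of Section 3.1 use \eqref{steps} only through $\gamma\|A\|^2<2$ and the positive definiteness of $M$, so they apply here. Normalize $\gamma=1$ as there. Put $\rho_n=\|z_n-z^*\|_M$, which is nonincreasing, and $\Delta_n=\dist(z_n,Z_0)$. Lemma \ref{proj} gives $\|Tz_n-T_0z_n\|_M\le C\rho_n^2$. For small $\rho_0$, Lemma \ref{contr} and the nonexpansiveness of $T_0$ yield
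\[
\Delta_{n+1}\le q\Delta_n+C\rho_n^2,\qquad\rho_{n+1}\ge\rho_n-2\Delta_n-C\rho_n^2 .
\]
Put $C'=2C/(1-q)$ and $C''=2C'+C$. If $\Delta_n\le C'\rho_n^2$ and $\rho_0$ is small enough, then
\[
\rho_{n+1}\ge\rho_n(1-C''\rho_n),\qquad\Delta_{n+1}\le\tfrac{1+q}{2}\,C'\rho_n^2\le C'\rho_{n+1}^2 .
\]
The conditions that $\Delta_0<C'\rho_0^2$ and that $\rho_0$ is small define an open set. This set contains $(0,y^*+sh)\in Z_0$ for small $s\neq0$. From it, induction gives $1/\rho_{n+1}\le1/\rho_n+2C''$ for all $n$, which proves the first claim.

For $n\ge1$ we have $y_n\in B$, so \eqref{Phi} gives
\[
\|y_{n+1}-y_n\|\le C\bigl(\|x_n\|+\|\nabla f(x_n)+D^Ty_n\|\bigr)\le C\bigl(\|x_n\|+\|x_{n-1}\|\bigr).
\]
If $x_n$ converged R-linearly to $x^*=0$, then $y_n$ would converge R-linearly as well. This contradicts the first claim.
\end{proof}

\end{document}
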